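# A Modified Proximal Point Algorithm without the AKTT Condition: Exact Convergence Criteria in Complete CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified proximal point algorithm of Phuengrattana, Onjai-uea and Cholamjiak for a convex function and a sequence of nonexpansive mappings. We replace the AKTT condition by pointwise convergence of the mappings in uniform density, and keep the original assumptions on the fixed point sets. For parameters with $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\beta_n>0$ and $\alpha_n/\lambda_n\to0$, we give necessary and sufficient conditions on $\{\alpha_n\}$ and $\{\beta_n\}$ for strong convergence for all such families in all complete CAT(0) spaces. No bounded variation is required. We also show that, among bounds on the uniform distance from the mappings to their limit, exactly those tending to zero in uniform density guarantee convergence for all the original parameters.

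**Mathematics Subject Classification.** 47H09, 47H10, 47J25, 65K10.

**Keywords.** Proximal point algorithm, Halpern iteration, Nonexpansive mappings, CAT(0) spaces, Banach density.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a complete CAT(0) space $(X,d)$, and let $f:C\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. We look for a minimizer of $f$ that is fixed by each of the nonexpansive mappings $T_1,T_2,\dots$ of $C$ into itself.

The proximal point algorithm [17] was extended to CAT(0) spaces by Bačák [2]. Strong convergence is usually obtained by combining it with Halpern's iteration [12]. For one mapping in a Hilbert space, that iteration converges if $\alpha_n\to0$, $\sum\alpha_n=\infty$, and either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ (Wittmann [24]) or $|\alpha_{n+1}-\alpha_n|=o(\alpha_{n+1})$ (Xu [25]). Suzuki [23] compares the known conditions. Aoyama et al. [1] treated sequences of mappings under the *AKTT condition*
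$$\sum_{n=1}^\infty\sup_{z\in D}d(T_{n+1}z,T_nz)<\infty\quad\text{for every bounded }D\subset C.$$
Saejung [18] carried Halpern's iteration to CAT(0) spaces, and Suparatulatorn et al. [21] added a proximal step.

In 2018, Phuengrattana, Onjai-uea and Cholamjiak [16] introduced the following algorithm: $u,x_1\in C$ and
$$\begin{cases}y_n=\operatorname*{argmin}\limits_{y\in C}\Big[f(y)+\dfrac1{2\lambda_n}d(y,x_n)^2\Big],\\ z_n=\alpha_nu\oplus(1-\alpha_n)T_ny_n,\\ x_{n+1}=\beta_nz_n\oplus(1-\beta_n)T_nz_n.\end{cases}\tag{1.1}$$
Their Theorem 3.1 gives strong convergence to the solution nearest to $u$, when a solution exists. It assumes the AKTT condition, the equality $F(\lim_nT_n)=\bigcap_nF(T_n)$ of fixed point sets, and
$$0<\alpha_n<1,\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{1.2}$$
It also requires $\{\beta_n\}$ and $\{\lambda_n\}$ to be bounded away from zero and of bounded variation.

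Summable variation of the parameters or of the mappings remains a hypothesis in later work on related schemes [4, 7, 10]. It can be avoided for an averaged mapping [22] and for resolvent-type families [6, 20]. Deng [9] dispensed with the AKTT condition for a different, relaxed scheme. In (1.1), however, $\beta_n=1$ is allowed and the $T_n$ may be isometries, so there may be no averaging to exploit. This leads to the following question.

**Question.** How far can the AKTT condition be weakened in (1.1), and exactly which parameters then give convergence?

We replace the AKTT condition by $T_nz\to Tz$ in uniform density for each $z$. This requires no rate and no uniformity in $z$, and $d(T_{n+1}z,T_nz)$ need not tend to zero. Under the standing assumptions stated in the abstract, Theorem 3.1 characterizes the pairs $(\{\alpha_n\},\{\beta_n\})$ that give convergence for all these families. The anchor weights must not concentrate on a set of Banach density zero, and they must not resonate with a fixed frequency on long intervals where the last step of (1.1) provides little damping. Theorem 3.4 shows that uniform density is optimal in terms of bounds on $\sup_zd(T_nz,Tz)$.

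The proof in [16] passes through asymptotic regularity and Banach limits, as in [18, 19]. Ours does not use asymptotic regularity. It relies on barycenters, on a theorem of Hajian and Kakutani [11], and on the relation between compact orbits and almost periodicity that goes back to Koopman and von Neumann [13].

## 2. Preliminaries and Useful Lemmas

We refer to [3] for CAT(0) spaces. They satisfy
$$d(z,tx\oplus(1-t)y)^2\le t\,d(z,x)^2+(1-t)d(z,y)^2-t(1-t)d(x,y)^2,\qquad t\in[0,1].\tag{2.1}$$
In a complete CAT(0) space, the nearest point projection onto a nonempty closed convex set is nonexpansive. The fixed point set $F(T)$ of a nonexpansive mapping is closed and convex.

**Lemma 2.1** (see [3, Section 2.2]). *Let $Y$ be a complete CAT(0) space. Let $h:Y\to(-\infty,\infty]$ be proper and lower semi-continuous, with*
$$h(tx\oplus(1-t)y)\le th(x)+(1-t)h(y)-t(1-t)d(x,y)^2$$
*for $x,y\in Y$ and $t\in(0,1)$. Then $h$ has a unique minimizer $c$, and $h(z)\ge h(c)+d(z,c)^2$ for all $z\in Y$.*

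Applied to $2\lambda_nf+d(\cdot,x_n)^2$, the lemma gives, for every minimizer $p$ of $f$,
$$d(y_n,p)^2\le d(x_n,p)^2-d(x_n,y_n)^2-2\lambda_n\big(f(y_n)-f(p)\big).\tag{2.2}$$
It also applies when $h$ is an integral mean or an ultrafilter limit of functions $d(\cdot,y)^2$, with $y$ in a bounded set. If almost all these points $y$ lie in a closed convex set $K$, then $c\in K$, because projecting onto $K$ does not increase $h$. We call this fact *localization*.

The upper Banach density of $E\subset\mathbb N$ is
$$\operatorname{bd}(E)=\lim_{L\to\infty}\sup_k\frac{|E\cap[k,k+L)|}{L}.$$
We call $E$ *thin* if $\operatorname{bd}(E)=0$. Translates and finite unions of thin sets are thin. We write $a_n\to0$ *in uniform density* if $\{n:|a_n|>\varepsilon\}$ is thin for every $\varepsilon>0$.

Our standing assumptions on the parameters are
$$\alpha_n\in[0,1],\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad 0<b\le\beta_n\le1,\quad\lambda_n>0,\quad\alpha_n/\lambda_n\to0.\tag{S}$$
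Put
$$P_{n,k}=\prod_{j=k+1}^n(1-\alpha_j)\quad(0\le k\le n),\qquad w_{n,k}=\alpha_kP_{n,k}\quad(1\le k\le n),$$
and let both be zero for $k>n$. Then $P_{n,0}+\sum_kw_{n,k}=1$, and $P_{n,k}\to0$ as $n\to\infty$ for each fixed $k$. We often use the following consequence:
$$a_k\ge0,\quad\sup_n\sum_kP_{n,k}a_k<\infty,\quad\varepsilon_k\to0\quad\Longrightarrow\quad\sum_kP_{n,k}a_k\varepsilon_k\to0.\tag{2.3}$$

Call $S\subset\mathbb N$ *weakly damped* if $\sup_n\sum_{k\in S}P_{n,k}(1-\beta_k)<\infty$. Write $S_L=\{k:k,k+1,\dots,k+L-1\in S\}$. The two conditions of the main theorem are as follows.

**(A)** For every thin set $E$, $\displaystyle\lim_{n\to\infty}\sum_{k\in E}w_{n,k}=0$.

**(B)** For every weakly damped set $S$ and every $\theta\in(0,2\pi)$,
$$\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \sum_{k\in S_L}\Big|\frac1L\sum_{j=0}^{L-1}w_{n,k+j}\,e^{ij\theta}\Big|=0.$$

Let $\mathbb N^*$ be the compact space of free ultrafilters on $\mathbb N$. Its clopen sets are the sets $E^*=\{\omega:E\in\omega\}$, and they form a base. Its continuous functions are the functions $\hat a(\omega)=\lim_\omega a_k$ with $a\in\ell^\infty$. The shift $\sigma$, defined by $\lim_{\sigma\omega}a_k=\lim_\omega a_{k+1}$, is a homeomorphism of $\mathbb N^*$.

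If $m$ is a $\sigma$-invariant Borel probability measure, averaging over shifts gives $m(E^*)\le\operatorname{bd}(E)$. Consequently,
$$a_k\to0\text{ in uniform density}\quad\Longrightarrow\quad\lim_\omega a_k=0\ \text{ for }m\text{-almost every }\omega.\tag{2.4}$$
Each free ultrafilter $\mathcal U$ defines a Radon probability measure $\mu$ on $\mathbb N^*$ by
$$\int\hat a\,d\mu=\lim_{n\to\mathcal U}\sum_kw_{n,k}a_k.\tag{2.5}$$

We need two classical results.

**Lemma 2.2** ([11]). *An invertible nonsingular transformation $\sigma$ of a finite measure space has an equivalent finite invariant measure if and only if no weakly wandering set has positive measure. Here $W$ is weakly wandering if the sets $\sigma^jW$ are pairwise disjoint for $j$ in some infinite set of integers.*

**Lemma 2.3** (Bochner's criterion and Bohr's uniqueness theorem; see [8]). *Suppose that the translates of $g\in\ell^\infty(\mathbb Z)$ form a totally bounded set, and that $L^{-1}\sum_{j=0}^{L-1}g_je^{ij\theta}\to0$ for every $\theta\in(0,2\pi)$. Then $g$ is constant.*

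The next two lemmas show how (A) and (B) are used.

**Lemma 2.4.** *Assume* (S) *and* (A). *Then every measure $\mu$ given by (2.5) is absolutely continuous with respect to a $\sigma$-invariant probability measure $m$.*

*Proof.* The shift is nonsingular for the finite measure $\sum_{j\in\mathbb Z}2^{-|j|}\sigma^j_*\mu$. By Lemma 2.2, it suffices to exclude a weakly wandering set of positive measure. Suppose there is one. By translation and inner regularity, there is a compact weakly wandering set $K$ with $\gamma=\mu(K)>0$.

For each $s$, choose $s$ pairwise disjoint translates of $K$. By compactness, $K$ has a clopen neighborhood $A_s^*$ whose corresponding translates are also disjoint. Thus $s$ translates of $A_s\subset\mathbb N$ have finite pairwise intersections, and so $\operatorname{bd}(A_s)\le1/s$. Taking intersections, we may assume $A_1\supset A_2\supset\cdots$.

Since $\mu(A_s^*)\ge\gamma$, we can choose $0=n_0<n_1<\cdots$ with
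$$\sum_{k\in A_s,\ k>n_{s-1}}w_{n_s,k}\ge\gamma/2.$$
Let $E=\bigcup_s\big(A_s\cap(n_{s-1},n_s]\big)$. Each $E\setminus A_s$ is finite, so $E$ is thin. But $\sum_{k\in E}w_{n_s,k}\ge\gamma/2$ for all $s$, contrary to (A). □

**Lemma 2.5.** *Assume* (S) *and* (B). *Let $\mu$ be given by (2.5), with $\mu\ll m$ for a $\sigma$-invariant probability measure $m$. Let $T$ be a nonexpansive self-mapping of a complete separable metric space $Y$. Let $c:\mathbb N^*\to Y$ be Borel, with $c\circ\sigma=T\circ c$ $m$-almost everywhere. Suppose that, up to $m$-null sets, a Borel set $G$ is $\sigma$-invariant and contained in $S^*$ for some weakly damped $S$. Then*
$$\int_G\varphi(Tc)\,d\mu=\int_G\varphi(c)\,d\mu$$
*for every bounded Lipschitz function $\varphi$ on $Y$.*

*Proof.* Put $\Phi_j=\varphi\circ c\circ\sigma^j$ and $g_j=\int_G\Phi_{-j}\,d\mu$ for $j\in\mathbb Z$. We verify the hypotheses of Lemma 2.3.

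For $j\ge0$ we have $\Phi_j=\varphi\circ T^j\circ c$ almost everywhere. The functions $\varphi\circ T^j$ are uniformly bounded and equi-Lipschitz, and the measure $c_*m$ is tight. By the Arzelà–Ascoli theorem, $\{\Phi_j:j\ge0\}$ is totally bounded in $L^1(m)$. The same holds for $\{\Phi_j:j\in\mathbb Z\}$, because a power of the shift carries any finite subset isometrically into $\{\Phi_j:j\ge0\}$.

Let $\chi=d\mu/dm$. For every $M>0$, the invariance of $m$ gives
$$\sup_j|g_{j+s}-g_{j+t}|\le M\|\Phi_{-s}-\Phi_{-t}\|_{L^1(m)}+2\|\varphi\|_\infty\int(\chi-M)_+\,dm.$$
The last integral tends to zero as $M\to\infty$. Hence the translates of $g$ are totally bounded.

Fix $\theta\in(0,2\pi)$ and define the complex measure
$$\mu_L=\frac1L\sum_{j=0}^{L-1}e^{ij\theta}\,\sigma^{-j}_*\mu .$$
Then $\mu_L\ll m$, and (2.5) gives
$$\int\hat a\,d\mu_L=\lim_{n\to\mathcal U}\sum_ka_k\,\frac1L\sum_{j=0}^{L-1}w_{n,k+j}e^{ij\theta}.$$
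Therefore $|\mu_L|((S_L)^*)$ is at most the upper limit in (B), and it tends to zero as $L\to\infty$. By invariance, $G\subset\bigcap_{j=0}^{L-1}\sigma^{-j}S^*=(S_L)^*$ up to a null set. Thus
$$\Big|\frac1L\sum_{j=0}^{L-1}g_je^{ij\theta}\Big|=\Big|\int_G\Phi_0\,d\mu_L\Big|\le\|\varphi\|_\infty\,|\mu_L|((S_L)^*)\to0.$$
By Lemma 2.3, $g_{-1}=g_0$, which is the assertion. □

## 3. Main Results

Let $C$ be a nonempty closed convex subset of a complete CAT(0) space. We call $(f,\{T_n\},T)$ an *admissible problem* on $C$ if:

- $f:C\to(-\infty,\infty]$ is proper, convex and lower semi-continuous;
- the mappings $T_n,T:C\to C$ are nonexpansive;
- $d(T_nz,Tz)\to0$ in uniform density for each $z\in C$;
- $F(T)=\bigcap_nF(T_n)$ and $\Omega=F(T)\cap\operatorname{argmin}_Cf\neq\emptyset$.

**Theorem 3.1.** *Let $\{\alpha_n\},\{\beta_n\},\{\lambda_n\}$ satisfy* (S). *The following are equivalent.*

1. *Conditions* (A) *and* (B) *hold.*
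2. *For every admissible problem in every complete CAT(0) space, and all $u,x_1\in C$, the sequence (1.1) converges strongly to the point of $\Omega$ nearest to $u$.*
3. *Statement 2 holds when $C$ is the real Hilbert space $\ell^2$ and $f=0$.*

*Proof.* Clearly 2 implies 3.

**1 implies 2.** Let $p$ be the point of the closed convex set $\Omega$ nearest to $u$, and fix $R>\max\{d(u,p),d(x_1,p)\}$. By induction, all the points $x_k,y_k,z_k,T_ky_k,T_kz_k$ lie in the closed ball of radius $R$ about $p$.

*Step 1: basic estimates.* Put $D_k=d(x_k,p)^2$, $\rho_k=d(z_k,T_kz_k)$, and
$$\begin{aligned}s_k&=d(u,p)^2-(1-\alpha_k)d(u,T_ky_k)^2,\\ \Delta_k&=(1-\alpha_k)\big[d(x_k,y_k)^2+2\lambda_k(f(y_k)-f(p))\big]+b(1-\beta_k)\rho_k^2.\end{aligned}$$
Two applications of (2.1), followed by (2.2), give
$$D_{k+1}+\Delta_k\le(1-\alpha_k)D_k+\alpha_ks_k.\tag{3.1}$$
Iterating, and using $s_k\le R^2$, we obtain
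$$D_{n+1}+\sum_kP_{n,k}\Delta_k\le P_{n,0}D_1+\sum_kw_{n,k}s_k\le R^2.\tag{3.2}$$
In particular,
$$\{k:\rho_k\ge\varepsilon\}\text{ is weakly damped for every }\varepsilon>0.\tag{3.3}$$
Since $\alpha_k/\lambda_k\to0$, (3.2) and (2.3) also give
$$\sum_kw_{n,k}\big(f(y_k)-f(p)\big)\to0.\tag{3.4}$$

Summing (3.1) over $L$ consecutive indices shows that $\limsup_k\sum_{j=0}^{L-1}\Delta_{k+j}\le R^2$ for every $L$. Hence $\Delta_k\to0$ in uniform density. Now $(1-\alpha_k)d(x_k,y_k)^2\le\Delta_k$ and $d(x_{k+1},z_k)^2=(1-\beta_k)^2\rho_k^2\le\Delta_k/b$. It follows that
$$d(y_{k+1},z_k)\to0\text{ in uniform density},\qquad d(z_k,T_ky_k)\le2R\alpha_k\to0.\tag{3.5}$$

*Step 2: asymptotic centers.* Fix a free ultrafilter $\mathcal U$. Take $\mu$ from (2.5) and $m$ from Lemma 2.4. Below, "almost everywhere" refers to $m$ unless stated otherwise.

Let $Y$ be the closure of the smallest set that contains $u,p,y_1,y_2,\dots$ and is closed under $T$ and under taking midpoints. Then $Y$ is separable, closed, convex and $T$-invariant, and it lies within distance $R$ of $p$. For $\omega\in\mathbb N^*$ and $z\in Y$, put
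$$h_\omega(z)=\lim_\omega d(y_k,z)^2.$$
By Lemma 2.1, $h_\omega$ has a unique minimizer $c(\omega)\in Y$. Writing $r(\omega)=\min h_\omega\le R^2$, we have
$$h_\omega(z)\ge r(\omega)+d(z,c(\omega))^2.\tag{3.6}$$

For a nonempty closed set $K\subset Y$, the function $\omega\mapsto\inf_Kh_\omega$ is an infimum of countably many continuous functions. By (3.6), $c(\omega)\in K$ exactly when $\inf_Kh_\omega=r(\omega)$. Thus $r$ and $c$ are Borel.

Apply (2.4) to (3.5), and to $d(T_kz,Tz)$ for $z$ in a countable dense subset of $Y$. Since all the mappings are nonexpansive, for almost every $\omega$ and all $z\in Y$ we get
$$\lim_\omega d(T_kz,Tz)=0,\qquad h_{\sigma\omega}(z)=\lim_\omega d(z_k,z)^2=\lim_\omega d(T_ky_k,z)^2.\tag{3.7}$$
For such $\omega$,
$$h_{\sigma\omega}(Tz)=\lim_\omega d(T_ky_k,T_kz)^2\le h_\omega(z).$$
Taking $z=c(\omega)$ and using (3.6), we find
$$r(\sigma\omega)+d\big(Tc(\omega),c(\sigma\omega)\big)^2\le r(\omega).$$
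The functions $r\circ\sigma$ and $r$ have the same $m$-integral. Therefore
$$c\circ\sigma=T\circ c\quad\text{almost everywhere}.\tag{3.8}$$

*Step 3: the measure $\nu=c_*\mu$ is $T$-invariant.* Let $\psi(\omega)=d(c(\omega),Tc(\omega))$. By (3.8), $\psi\circ\sigma\le\psi$ almost everywhere. Integration gives $\psi\circ\sigma=\psi$ almost everywhere.

Take $\omega$ satisfying (3.7), and put $q=c(\sigma\omega)$. We have
$$d(z_k,Tq)\le\rho_k+d(z_k,q)+d(T_kq,Tq).$$
Together with (3.6) and (3.7), this gives
$$r(\sigma\omega)+\psi(\sigma\omega)^2\le h_{\sigma\omega}(Tq)\le\big(\hat\rho(\omega)+\sqrt{r(\sigma\omega)}\big)^2.$$
Since $\hat\rho\le2R$ and $r\le R^2$, we conclude that $\psi^2\le4R\hat\rho$ almost everywhere.

Fix $\eta>0$. Up to null sets, $G_\eta=\{\psi\ge\eta\}$ is invariant and contained in $S^*$, where $S=\{k:\rho_k\ge\eta^2/(5R)\}$. This set $S$ is weakly damped by (3.3), so Lemma 2.5 applies to $G_\eta$. Let $\eta\downarrow0$, and note that $Tc=c$ on $\{\psi=0\}$. We obtain $\int\varphi(Tc)\,d\mu=\int\varphi(c)\,d\mu$ for every bounded Lipschitz $\varphi$. Hence $T_*\nu=\nu$.

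*Step 4: the barycenter is a solution.* By (3.4), for each $\varepsilon>0$ the set $\{k:f(y_k)\le f(p)+\varepsilon\}$ belongs to $\mu$-almost every $\omega$. Localization gives $f(c(\omega))\le f(p)+\varepsilon$ for these $\omega$. Thus $\nu$ is carried by $Y\cap\operatorname{argmin}f$.

Let $\bar c$ minimize $h(z)=\int d(z,y)^2\,d\nu(y)$ on $Y$. By localization, $\bar c\in\operatorname{argmin}f$. By Step 3,
$$h(T\bar c)=\int d(T\bar c,Ty)^2\,d\nu(y)\le h(\bar c),$$
so $T\bar c=\bar c$. Hence $\bar c\in\Omega$, and Lemma 2.1 gives $h(u)\ge d(u,\bar c)^2\ge d(u,p)^2$. Using (3.6)–(3.8) and Step 3, we get
$$\lim_{n\to\mathcal U}\sum_kw_{n,k}d(u,T_ky_k)^2=\int h_{\sigma\omega}(u)\,d\mu\ge\int d(u,Tc)^2\,d\mu=h(u)\ge d(u,p)^2.$$
As $\alpha_k\to0$, this says that $\lim_{\mathcal U}\sum_kw_{n,k}s_k\le0$. By (3.2), $\lim_{\mathcal U}D_{n+1}=0$. Since $\mathcal U$ was arbitrary, $x_n\to p$.

**3 implies 1.** We first prove the following claim.

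*Claim. Let $\theta\in(0,2\pi)$, let $S$ be weakly damped, and let $v_k\in\mathbb C$ satisfy $|v_k|\in\{0,1\}$. Suppose that for every $k\ge2$ outside a thin set, either $v_{k-1}=v_k=0$, or $k\in S$ and $v_k=e^{i\theta}v_{k-1}\ne0$. Then*
$$\limsup_{n\to\infty}\sum_kw_{n,k}\operatorname{Re}v_k\le0.$$

We work in the real Hilbert space $\mathbb C\times\ell^2$, which is isometric to $\ell^2$. Let $\{\mathbf e_s\}_{s\ge1}$ be the standard basis of the second factor, and define
$$T(\zeta,\xi)=\big(e^{i\theta}\zeta,\ ((1-4^{-s})\xi_s)_{s\ge1}\big).$$
This mapping is linear and nonexpansive, and $F(T)=\{0\}$. Define $s(k)$ by $2^{s(k)-1}\le k<2^{s(k)}$, and define unit vectors
$$a_k=(v_k,0)\ \text{ if }v_k\neq0,\qquad a_k=(0,\mathbf e_{s(k)})\ \text{ if }v_k=0.$$
Let $E$ be the union of the exceptional thin set and $\{1,2,4,\dots\}$. Put
$$T_k=T\quad(k\notin E),\qquad T_kx=\|x\|a_k\quad(k\in E).$$
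With $f=0$, this is an admissible problem with $\Omega=\{0\}$.

Run (1.1) with $u=(1,0)$ and $x_1=0$. Then $y_k=x_k$, and all iterates have norm at most $1$. By statement 3, $x_k\to0$, and hence $z_k\to0$. Put $t_0=0$ and $t_k=\langle x_{k+1},a_k\rangle$. Note that $\langle u,a_k\rangle=\operatorname{Re}v_k$. We check that
$$t_k\ge(1-\alpha_k)t_{k-1}+\alpha_k\operatorname{Re}v_k-2(1-\beta_k)\mathbf 1_S(k)\|z_k\|-2k^{-2}.\tag{3.9}$$

- If $k\in E$, then $\langle T_kx_k,a_k\rangle=\|x_k\|\ge t_{k-1}$ and $\langle T_kz_k,a_k\rangle=\|z_k\|\ge\langle z_k,a_k\rangle$. So (3.9) holds without its last two terms.
- If $k\notin E$ and $v_k\ne0$, then $k\in S$ and $T^*a_k=a_{k-1}$. Hence $\langle z_k,a_k\rangle=\alpha_k\operatorname{Re}v_k+(1-\alpha_k)t_{k-1}$, while $\|x_{k+1}-z_k\|\le2(1-\beta_k)\|z_k\|$.
- If $k\notin E$ and $v_k=0$, then $a_k=a_{k-1}$ and $T^*a_k=(1-4^{-s(k)})a_k$. Each of the two applications of $T$ changes the inner product with $a_k$ by at most $4^{-s(k)}\le k^{-2}$.

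Iterating (3.9) gives
$$\sum_kw_{n,k}\operatorname{Re}v_k\le t_n+2\sum_{k\in S}P_{n,k}(1-\beta_k)\|z_k\|+2\sum_kP_{n,k}k^{-2}.$$
The right side tends to zero by (2.3) and dominated convergence. This proves the claim.

If $E$ is thin, the claim with $v=\mathbf 1_E$ and $S=\emptyset$ gives (A).

Suppose that (B) fails for some $S$ and $\theta$. Then there are $\gamma>0$ and $L_1<L_2<\cdots$ for which the upper limit in (B) exceeds $3\gamma$. Put $N_0=0$. Choose recursively $n_s>N_{s-1}$, and put $N_s=n_s+L_s$, so that the sum in (B) with $(L,n)=(L_s,n_s)$ exceeds $3\gamma$ and
$$\sum_{l\le N_{s-1}+L_s}w_{n_s,l}<\gamma.$$
The indices $k\le N_{s-1}$ contribute less than $\gamma$ to the sum in (B). Hence there is a set $K_s\subset S_{L_s}\cap(N_{s-1},n_s]$, contained in one residue class modulo $L_s$, such that
$$\sum_{k\in K_s}\Big|\sum_{j=0}^{L_s-1}w_{n_s,k+j}e^{ij\theta}\Big|>2\gamma.$$

The intervals $[k,k+L_s)$, for $k\in K_s$ and $s\ge1$, are pairwise disjoint subsets of $S$. On each of them put $v_{k+j}=\zeta_ke^{ij\theta}$, where $|\zeta_k|=1$ is chosen to make $\sum_jw_{n_s,k+j}v_{k+j}$ real and nonnegative. Put $v=0$ elsewhere. The lengths of the intervals tend to infinity, so their endpoints form a thin set and the claim applies. However,
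$$\sum_lw_{n_s,l}\operatorname{Re}v_l>2\gamma-\gamma=\gamma$$
for every $s$. This contradiction proves (B). □

The next result recovers the classical parameters. Its hypothesis is Lorentz's strong regularity [14], which was used in nonlinear ergodic theory by Brézis and Browder [5].

**Corollary 3.2.** *Assume* (S) *and $V_n:=\sum_{k\ge1}|w_{n,k+1}-w_{n,k}|\to0$. Then (1.1) converges strongly to the point of $\Omega$ nearest to $u$ for every admissible problem. The condition $V_n\to0$ holds if $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or if $|\alpha_{n+1}-\alpha_n|=o(\alpha_{n+1})$.*

*Proof.* We have $\sum_k|w_{n,k+j}-w_{n,k}|\le jV_n$. Hence
$$\sum_{k\in E}w_{n,k}\le\sup_k\frac{|E\cap[k,k+L)|}L+LV_n,$$
$$\sum_k\Big|\frac1L\sum_{j=0}^{L-1}w_{n,k+j}e^{ij\theta}\Big|\le\Big|\frac1L\sum_{j=0}^{L-1}e^{ij\theta}\Big|+LV_n.$$
These inequalities give (A) and (B). For the last assertion, observe that for $k<n$,
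$$w_{n,k+1}-w_{n,k}=P_{n,k+1}\big(\alpha_{k+1}-\alpha_k+\alpha_k\alpha_{k+1}\big),\tag{3.10}$$
and that $w_{n,n}=\alpha_n\to0$. Now use (2.3) and dominated convergence. □

**Corollary 3.3.** *Assume* (S).

1. *If $1-\beta_n=O(\alpha_n)$, then (1.1) converges as in Theorem 3.1 for all admissible problems if and only if* (A) *holds and the limit relation in* (B) *holds for $S=\mathbb N$ and all $\theta\in(0,2\pi)$.*
2. *If $\beta_n<1$ and $\alpha_n/(1-\beta_n)\to0$, then* (A) *alone is necessary and sufficient.*

*Proof.* In the first case, $\mathbb N$ is weakly damped. In the second, (2.3) gives $\sum_{k\in S}w_{n,k}\to0$ for every weakly damped $S$, and this quantity dominates the sum in (B). □

We now show that convergence in uniform density cannot be relaxed, even for the parameters of [16].

**Theorem 3.4.** *For a sequence $\varepsilon_n\ge0$, the following are equivalent.*

1. *$\varepsilon_n\to0$ in uniform density.*
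2. *The sequence (1.1) converges to the point of $\Omega$ nearest to $u$ whenever the parameters satisfy* (S) *and (1.2), the problem satisfies all the requirements of admissibility except possibly convergence in uniform density, and*
$$\sup_{z\in C}d(T_nz,Tz)\le\varepsilon_n\quad\text{for all }n.$$

*Proof.* Corollary 3.2 shows that 1 implies 2.

Suppose that 1 fails. Choose $\eta,\delta>0$ such that $E=\{n\ge2:\varepsilon_n>\eta\}$ has $\operatorname{bd}(E)>\delta$. There are successive disjoint intervals $J_s$ of lengths $N_s\ge2^s$ with $|E\cap J_s|\ge\delta N_s$. Put $\alpha_k=1/N_s$ on $J_s$ and $\alpha_k=2^{-k}$ elsewhere. Then (1.2) holds. With $n_s=\max J_s$, we have $w_{n_s,k}\ge1/(4N_s)$ for $k\in J_s$.

Let $C\subset\mathbb C$ be the closed disc of radius $\eta/2$ about $0$. Take $u=\eta/2$, $x_1=0$, $f=0$ and $\beta_n=\lambda_n=1$. Put $\ell=\lceil2/\delta\rceil$, $\theta=1/\ell$ and $Tx=e^{-i\theta}x$.

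Let $v_0,v_1,\dots$ be unimodular numbers with $v_k=e^{i\theta}v_{k-1}$ for $k\notin E$. The rotations $T_kx=(v_{k-1}/v_k)x$ satisfy the hypotheses of statement 2, with $\Omega=\{0\}$. Induction gives
$$v_nx_{n+1}=u\sum_kw_{n,k}v_k.\tag{3.11}$$

A *run* is an interval that starts at an element of $E$ and ends just before the next one. Call it *short* if its length is at most $\ell$. The interval $J_s$ contains at least $\delta N_s-1$ runs, and at most $N_s/\ell$ of them are not short. So it contains at least $\delta N_s/2-1$ short runs.

Define two sequences $v^\pm$ as above by taking $v_0^\pm=1$, the value $\pm1$ at the start of each short run, and the value $1$ at the start of every other run. They agree outside the short runs. On the short runs, $\operatorname{Re}(v_k^+-v_k^-)\ge2\cos1>1$. Therefore
$$\operatorname{Re}\sum_kw_{n_s,k}(v_k^+-v_k^-)\ge\frac{\delta N_s/2-1}{4N_s}\to\frac\delta8.$$
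By (3.11), at least one of the two corresponding iterations does not converge to $0$. □

**Remark 3.5.** (i) The AKTT condition implies pointwise convergence of $\{T_n\}$. Thus Corollary 3.2 contains Theorems 3.1 and 3.2 of [16]. It removes the AKTT condition, the bounded variation of $\{\beta_n\}$ and $\{\lambda_n\}$, and the lower bound on $\{\lambda_n\}$. Theorem 3.1 also replaces the bounded variation of $\{\alpha_n\}$ by an exact condition.

(ii) Necessity in Theorem 3.1 concerns the whole class of admissible problems. We do not claim that (A) and (B) are necessary for a single mapping or for AKTT families.

(iii) We do not characterize $\{\lambda_n\}$. However, $\alpha_n/\lambda_n\to0$ cannot be replaced by $\lambda_n\ge M\alpha_n$, for any $M>0$. Take $C=\mathbb R$, $T_n=I$, $f(x)=x^2/2$, $u=1$, $\alpha_n=1/(n+1)$ and $\lambda_n=M\alpha_n$. If $x_n\to0$, then $x_{n+1}=(1-\alpha_n)x_n+\alpha_n(1+o(1))$, which forces $x_n\to1$.

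## 4. Applications and Examples

### 4.1. Linear Inverse Problems

Let $A:H\to H'$ be a nonzero bounded linear operator between real Hilbert spaces, and let $g\in A(H)$. Suppose that only the part $Q_n(Ax-g)$ of the residual is available at step $n$, where the orthogonal projections $Q_n$ converge strongly to the identity. Put
$$T_nx=x-\gamma_nA^*Q_n(Ax-g),\qquad0\le\gamma_n\le2/\|A\|^2.$$

**Theorem 4.1.** *Assume* (S), (A) *and* (B), *and let $\gamma_n-\gamma\to0$ in uniform density for some $\gamma>0$. Let $f$ be proper, convex and lower semi-continuous on $H$, and suppose that some minimizer of $f$ solves $Ax=g$. Then (1.1) converges strongly to the one nearest to $u$ among all such minimizers.*

*Proof.* The operator $I-\gamma_nA^*Q_nA$ is self-adjoint with spectrum in $[-1,1]$, so $T_n$ is nonexpansive. The mappings converge pointwise in uniform density to $Tx=x-\gamma A^*(Ax-g)$. Since the equation is consistent, $F(T)=\{x:Ax=g\}=\bigcap_nF(T_n)$. Apply Theorem 3.1. □

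The AKTT condition fails here already for $A=I$ on $\ell^2$, $g=0$, $\gamma_n=2$ and the coordinate projections $Q_n$. In that case $\|T_{n+1}-T_n\|=2$ for every $n$.

### 4.2. Oscillating Parameters

For anchor parameters of order $1/n$, the criterion becomes a condition on exponential sums over short intervals, of the kind studied for arithmetic functions in [15].

**Proposition 4.2.** *Let $\alpha_n=\xi_n/n$ with $0<a\le\xi_n\le1$. Then* (A) *holds. The limit relation in* (B) *for $S=\mathbb N$ is equivalent to*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\Big|\frac1L\sum_{j=0}^{L-1}\xi_{k+j}e^{ij\theta}\Big|=0.\tag{4.1}$$

*Proof.* We have $k/n\le P_{n,k}\le((k+1)/(n+1))^a$ and $\sum_{k\le l}w_{n,k}\le P_{n,l}$. For $t_k\in[0,1]$, put $\bar t=\limsup_nn^{-1}\sum_{k\le n}t_k$. Splitting the sum at $k=\varepsilon n$ gives
$$\bar t\le\limsup_n\sum_k\frac{P_{n,k}}k\,t_k\le\frac{\varepsilon^a}a+\frac{\bar t}\varepsilon\qquad(0<\varepsilon<1).$$
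Taking $t=\mathbf 1_E$ proves (A).

For fixed $j$, we have $w_{n,k+j}=k^{-1}P_{n,k}(\xi_{k+j}+o(1))$ as $k\to\infty$, uniformly in $n\ge k+j$. The indices $k>n-L$ contribute $o(1)$ to the sum in (B). The equivalence follows by taking for $t_k$ the summand in (4.1). □

**Example 4.3.** Let $\tau$ be irrational and $\xi_n=(2+\cos(\pi\tau n^2))/3$. The mean square over $k$ of
$$\frac1L\sum_{j=0}^{L-1}e^{\pm i\pi\tau(k+j)^2+ij\theta}$$
equals $1/L$, because the off-diagonal terms average to zero. Hence (4.1) holds for all $\theta\in(0,2\pi)$. So (1.1) converges for every admissible problem and all $\{\beta_n\},\{\lambda_n\}$ allowed by (S).

By Weyl's equidistribution theorem, $\xi_{k+1}-\xi_k$ has mean square $1/9$. Together with (3.10) and $P_{n,k}\ge k/n$, this gives $\liminf V_n\ge1/9$. These parameters therefore satisfy neither of the two classical conditions, nor even strong regularity.

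**Example 4.4.** Let $\xi_n=(2+(-1)^n)/3$, so that (4.1) fails at $\theta=\pi$, and let $\lambda_n=1$. Put $\beta_n=1/2$ on a set $Z$ and $\beta_n=1$ elsewhere.

If $Z$ is the set of squares, then $S=\mathbb N\setminus Z$ is weakly damped and each $S_L$ has thin complement. By (A), removing a thin set of indices does not change the upper limit in (B). Thus (B) fails, and the algorithm fails for some admissible problem.

If $Z$ is the set of multiples of a fixed positive integer $q$, then $P_{n,k}\ge k/n$ shows that a weakly damped set $S$ contains boundedly many elements of $Z$ in each interval $(n/2,n]$. Hence $S_L$ is thin for $L\ge q$, and (B) follows from (A). The algorithm then converges for every admissible problem, however large $q$ is.
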